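# Post-hoc Calibration of All Subsets of Classes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The scores of an $n$-class classifier are often added up to answer a coarser question, such as whether an image shows an animal. One would like each of these $2^n$ sums to be calibrated. Gopalan, Hu and Rothblum (2024) found a computational barrier to auditing such conditions. They obtained a smoothed substitute, with error $\alpha$, in time $n^{O(1/\alpha)}$, and asked for the correct exponent. We show that the unsmoothed condition can be attained in polynomial time. For fixed $\alpha$ and $\varepsilon$, we learn a deterministic post-hoc map that gives every subset of classes an expected calibration error of at most $\alpha$, and increases the Negative Log-Likelihood (NLL) by at most $\varepsilon$. The map consists of $g$-layers trained to first-order optimality, followed by a sparse perturbation. Assuming the hardness of sparse noisy parity, we prove that the optimal running time for this task is $n^{\Theta(1/\varepsilon)}$ for each small fixed $\alpha$. Under the same assumption, the exponent in the question of Gopalan, Hu and Rothblum is $\Theta(1/\alpha)$.

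## 1 Introduction

This paper concerns the calibration of classifiers with many classes. Given an input with label $Y\in\{1,\dots,n\}$, a network outputs a probability vector $Z$. For a set $S$ of classes, the sum $Z_S=\sum_{y\in S}Z_y$ is read as the probability that $Y\in S$. This reading is justified if
$$P(Y\in S\mid Z_S)=Z_S\quad\text{for every }S,$$
in which case the network is called *subset calibrated*.

Rahimi et al. (2020) give a route to this property. They append layers $g$ to a fixed network, and show that if $g$ minimizes NLL among all maps of the output space, then the result is multi-class calibrated. They also note that subset calibration follows. However, optimality among all maps is a severe requirement when $n$ is large. Even testing multi-class calibration takes exponentially many samples (Gopalan, Hu and Rothblum 2024).

The other familiar route is to search for a miscalibrated subset, repair it, and repeat. Gopalan, Hu and Rothblum relate this search to agnostic learning of halfspaces, which is believed to be intractable. They therefore turn to a smoothed notion. It ensures that each $Z_S$ is close to some calibrated binary predictor, but these predictors need not be the sums of one probability vector. Two questions remain. Can subset calibration itself be attained in polynomial time? And, as they ask explicitly, what is the right exponent of $n$ for the smoothed notion?

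We answer both, the second under a standard hardness assumption. Following Rahimi et al., we obtain calibration from optimality with respect to added layers, and never look for a miscalibrated subset. We need only first-order optimality with respect to polynomial layers. It becomes sufficient once a small amount of probability is moved onto a few classes sampled from the network's own output.

## 2 Preliminaries

Let $(Z,Y)$ be joint random variables, with $Z$ in the closed probability simplex $\Delta^{n-1}$ and $Y\in[n]=\{1,\dots,n\}$. Nothing is assumed about their distribution. The vertices of the simplex are $e_1,\dots,e_n$. A post-hoc map $g$ produces new scores $U=g(Z)\in\Delta^{n-1}$. If $g$ is randomized, its random numbers are independent of $(Z,Y)$ and are included in all expectations.

**Loss.** The NLL is $L(U)=-E\log U_Y$. If $Z$ is multi-class calibrated, meaning that $P(Y=y\mid Z)=Z_y$, then
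$$L(U)-L(Z)=E\,\mathrm{KL}(Z\,\|\,U).\tag{1}$$
Thus a map that nearly preserves the loss must leave a calibrated network nearly unchanged.

**Calibration error.** For $a\in[0,1]^n$, the number $a\cdot U$ predicts $a_Y$. Its expected calibration error is
$$\mathrm{ECE}_a(U)=E\big|E[a_Y\mid a\cdot U]-a\cdot U\big|=\sup_{\varphi}E\big[\varphi(a\cdot U)(a_Y-a\cdot U)\big],\tag{2}$$
where $\varphi:\mathbb R\to[-1,1]$ is measurable. We write $\mathrm{ECE}_S$ when $a$ is the indicator of $S$.

The *projected smooth calibration error* of Gopalan, Hu and Rothblum is
$$\mathrm{psCE}(Z)=\sup\Big|E\sum_y\varphi_y(a^{(y)}\cdot Z)\,(1[Y=y]-Z_y)\Big|,$$
where $a^{(y)}\in[-1,1]^n$ and each $\varphi_y:[-1,1]\to[-1,1]$ is 1-Lipschitz.

**Calibrators.** An *$(\alpha,\varepsilon)$-calibrator* draws independent samples of $(Z,Y)$. For every distribution, it returns with probability at least $0.99$ a map $g$ such that
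$$\max_S\mathrm{ECE}_S(g(Z))\le\alpha,\qquad L(g(Z))\le L(Z)+\varepsilon.$$
Running time includes the samples and one evaluation of $g$. Input scores have finite precision, and factors polynomial in their bit length are suppressed.

## 3 Subset Calibration

The previous bounds concern the smoothed error.

**Theorem 1** (Gopalan, Hu and Rothblum 2024). *Auditing psCE at error level $\alpha$ is possible in time $n^{O(1/\alpha)}$. Under an assumption on refuting random XOR formulas, it is impossible in time $n^{O(\log^{0.99}(1/\alpha))}$.*

A bound on psCE does not bound $\mathrm{ECE}_S$, since the function $\varphi$ in (2) may oscillate arbitrarily fast. Our main theorem handles all such functions.

**Theorem 2.** *Let $0<\varepsilon\le\alpha\le1/2$.*

*(a) There is an $(\alpha,\varepsilon)$-calibrator that returns a deterministic map and runs in time $n^{O(\log(1/\alpha)/(\alpha\varepsilon))}$.*

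*(b) If the map may draw uniform real random numbers, then time $n^{O(\log(1/\alpha)/(\alpha^2\varepsilon))}$ suffices to obtain the same loss bound together with $\mathrm{ECE}_a\le\alpha$ for every $a\in[0,1]^n$.*

In outline, a suitable perturbation turns each $\varphi$ into a smooth function, except where $a_Y$ is nearly determined by the prediction. Smooth functions are close to polynomials. Errors correlated with polynomials are excluded by the Euler–Lagrange equation of NLL for polynomial layers. Full proofs are in the appendices.

To describe these layers, take a table $w:[n]^D\times[n]\to[-1,1]$ and put
$$\lambda_w(v)_y=\sum_{j\in[n]^D}w(j,y)\,v_{j_1}\cdots v_{j_D},\qquad g_{w,\theta}(v)=\mathrm{softmax}\big(\log v+\theta\lambda_w(v)\big).$$
At $\theta=0$ the layer is the identity. The derivative of $L(g_{w,\theta}(V))$ there is $-\langle w,M(V)\rangle$, where
$$M(V)(j,y)=E\big[V_{j_1}\cdots V_{j_D}\,(1[Y=y]-V_y)\big].$$

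**Definition 1.** Scores $V$ are *$(D,\eta)$-optimal* if $\|M(V)\|_1\le\eta$, that is, if none of these layers decreases the loss at a rate above $\eta$.

**The exponent.** Our lower bounds use sparse noisy parity. A *clause* is a pair $(C,b)$, where $C$ is a uniform $t$-subset of $[N]$ and $b$ is a sign. In the *null* case, $b$ is uniform and independent of $C$. In the *planted* case, a uniform secret $s\in\{\pm1\}^N$ is fixed, and $b$ equals $\prod_{i\in C}s_i$, flipped independently with probability $1/10$.

**Hypothesis.** *There is $c>0$ such that, for each sufficiently large fixed $t$, no randomized algorithm running in time $O(N^{ct})$ on independent clauses identifies each of the two cases with probability at least $2/3$.*

This is a standard quantitative form of assumptions going back to Feige (2002) and Alekhnovich (2003). It is supported by lower bounds for statistical queries (Feldman, Perkins and Vempala 2015) and for sums of squares (Kothari et al. 2017).

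**Theorem 3.** *Under the Hypothesis, there is $c'>0$ such that the following hold for all sufficiently small fixed $\alpha$ and $\varepsilon$.*

*(a) No algorithm running in time $O(n^{c'/\alpha})$ distinguishes, with probability at least $2/3$, multi-class calibrated scores from scores with $\mathrm{psCE}>\alpha$.*

*(b) No $(1/20,\varepsilon)$-calibrator runs in time $O(n^{c'/\varepsilon})$, even if it may return a randomized map.*

Part (a) matches Theorem 1 and answers the question about the exponent. Part (b) and Theorem 2 show that subset calibration costs $n^{\Theta(1/\varepsilon)}$ for each fixed $\alpha\le1/20$. In particular, polynomial time requires a positive allowance $\varepsilon$. For statistical query algorithms, both lower bounds are unconditional (Appendix B.4).

**Calibrating without auditing.** For every $t$, the instances in Appendix B are multi-class calibrated in the null case and have $\mathrm{ECE}_S=1/5$ for some $S$ in the planted case. Under the Hypothesis, subset calibration can therefore be produced in polynomial time, although it cannot be recognized in polynomial time.

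## 4 Finding a Subset-Calibrated Network

Set $\delta=1$ for Theorem 2(a), and $\delta=\alpha/6$ for Theorem 2(b). The remaining parameters are
$$\sigma=\frac1{\lceil6/\varepsilon\rceil},\quad m=\lceil6/\alpha\rceil,\quad r=\lceil\log_2(6/\alpha)\rceil,\quad h=\frac{\sigma\delta}{m(r+1)},$$
$$d=r+\lceil\pi/h\rceil,\quad D=2m+d,\quad\eta=\alpha\,6^{-d-2}.$$
Thus $D=O(\log(1/\alpha)/(\alpha\delta\varepsilon))$. The base network is held fixed, and $g$ is built as follows.

1. Put $V_y=(Z_y+\sigma/n)/(1+\sigma)$.
2. On fresh calibration samples, compute an estimate $\hat M$ of $M(V)$ with $\ell_1$ error at most $\eta/4$.
3. If $\|\hat M\|_1>3\eta/4$, take $w=\mathrm{sign}\,\hat M$, replace $V$ by $g_{w,\eta/2}(V)$, and return to step 2.
4. At prediction time, draw classes $I_1,J_1,\dots,I_m,J_m$ independently from $V$. Draw independent weights $\xi_1,\dots,\xi_m$, each the mean of $r+1$ independent uniform variables on $[0,1]$. Output
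$$U=(1-\sigma)V+\frac\sigma m\sum_{i=1}^m\big(\xi_ie_{I_i}+(1-\xi_i)e_{J_i}\big).\tag{3}$$

Appendix A.4 makes the map deterministic by rounding (3) to a grid and taking its random choices from a hash of the input.

**Choice of perturbation.** Independent noise of total mass $\sigma$, spread over all classes, moves a typical subset sum by only $\sigma/\sqrt n$. The required polynomial degree would then grow with $n$. In (3), a single pair separated by $S$ moves $U_S$ over an interval of length $\sigma/m$, whatever $n$ is. The cases with no separated pair contribute little error, because the pairs were drawn from the prediction itself.

**Overfitting.** Each layer is trained on fresh samples. All guarantees refer to the underlying distribution.

## 5 Related Work

The principle that optimality under post-hoc layers gives calibration is taken from Rahimi et al. (2020), as is the use of layers that start at the identity. Błasiok et al. (2023) prove a quantitative binary version for Lipschitz layers.

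The closest work is Gopalan, Hu and Rothblum (2024), whose algorithm uses polynomial approximation following Shalev-Shwartz, Shamir and Sridharan (2011). They recalibrate through an auditor and allow no increase in squared loss, so their negative results are consistent with Theorem 2. Definition 1 is a form of low-degree calibration (Gopalan et al. 2022), and steps 2–3 are the usual iteration of Hébert-Johnson et al. (2018), run with NLL. Zhao et al. (2021) obtain decision calibration with polynomially many samples but without a polynomial running time. Bairaktari and Nguyen (2025) give sample-efficient calibration for $\ell_p$ errors with $p>1$.

Using noise to pass from smooth to ordinary calibration goes back to Kakade and Foster (2008). For binary predictions it is developed by Błasiok and Nakkiran (2024), Hartline, Wu and Yang (2025), and Gopalan et al. (2026). Our addition is one perturbation of the probability vector that serves all subsets, at a polynomial degree independent of $n$. Hashing has been used to derandomize classifiers by Cotter, Narasimhan and Gupta (2019).

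Reductions from random constraint problems to learning appear in Daniely, Linial and Shalev-Shwartz (2013), who use sparse examples, and in Daniely (2016). We encode clauses directly as sparse score vectors. We do not claim that our Hypothesis follows from the assumption used for Theorem 1.

## 6 Conclusion

First-order optimality of polynomial $g$-layers, followed by a sparse perturbation, calibrates every subset of classes in polynomial time. Under the Hypothesis, the exponent has the optimal dependence on the loss allowance, and the known exponent for auditing projected smooth calibration is optimal as well.

We have not determined the best dependence on $\alpha$ in Theorem 2. The theorem also does not give decision calibration, which conditions on one projection while testing another. The exponents are too large for direct practical use.

## Appendix A: Proofs of Subset Calibration

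### A.1 Lemma about training the layers

**Lemma 1.** *Steps 1–3 can be run in time $n^{O(D)}$ so that, with probability at least $0.999$, the final scores $V$ are $(D,\eta)$-optimal and $L(V)\le L(Z)+\sigma$.*

*Proof.* After step 1, the loss is at most both $L(Z)+\sigma$ and $\log(2n/\sigma)$. The entries of $\lambda=\lambda_w(v)$ lie in $[-1,1]$, so Hoeffding's lemma gives $\log\sum_yv_ye^{\theta\lambda_y}\le\theta\,\lambda\cdot v+\theta^2/2$. Hence
$$L(g_{w,\theta}(V))\le L(V)-\theta\langle w,M(V)\rangle+\theta^2/2.$$

Suppose all estimates have the required accuracy. Whenever a layer is added, $\langle w,M(V)\rangle\ge\eta/2$, so the loss falls by at least $\eta^2/8$. The loss is nonnegative, so there are at most $R=O(\eta^{-2}\log(2n/\sigma))$ rounds, and we impose this limit in any case. At termination $\|M(V)\|_1\le\eta$.

Each of the $n^{D+1}$ entries of $M(V)$ is the mean of a variable in $[-1,1]$. By Hoeffding's inequality, $O(n^{2D+2}\eta^{-2}\log(Rn^{D+1}))$ samples per round make all estimates accurate with probability $0.999$. A layer is evaluated in time $n^{O(D)}$, and both $R$ and $1/\eta$ are $n^{O(D)}$.

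The stopping test is applied to the scores actually computed. Rounding each layer's output within a factor $e^{\pm\eta^2/16}$ therefore only doubles the bound on $R$. ∎

### A.2 Polynomial tests

Given $(V,Y)$, draw $K_1,\dots,K_D$ and $Y'$ independently from $V$. For any real table $w$, the difference $Ew(K,Y)-Ew(K,Y')$ equals $\langle w,M(V)\rangle$. So $(D,\eta)$-optimality gives
$$|Ew(K,Y)-Ew(K,Y')|\le\eta\|w\|_\infty.\tag{4}$$
We identify the first $2m$ draws with $\mathbf J=(I_1,J_1,\dots,I_m,J_m)$.

**Lemma 2.** *Let $V$ be $(D,\eta)$-optimal. For each $\mathbf j\in[n]^{2m}$, let $P_{\mathbf j}$ be a polynomial of degree at most $d$, with $|P_{\mathbf j}|\le2$ on $[0,1]$. Then, for every $a\in[0,1]^n$,*
$$\big|E[P_{\mathbf J}(a\cdot V)(a_Y-a\cdot V)]\big|\le6^{d+1}\eta.$$

*Proof.* Expand $P_{\mathbf j}(p)$ in the Chebyshev polynomials $T_k(2p-1)$. Each coefficient has absolute value at most 4. The roots of $T_k(2p-1)$ are positive, so its monomial coefficients alternate in sign, and their absolute values sum to $|T_k(-3)|\le6^k$. It follows that $P_{\mathbf j}(p)=\sum_{k\le d}c_k(\mathbf j)p^k$ with $\sum_k|c_k(\mathbf j)|\le6^{d+1}$.

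Apply (4) to
$$w(K,y)=a_y\sum_{k=0}^dc_k(\mathbf J)\prod_{i=1}^ka_{K_{2m+i}}.$$
Given $(V,Y,\mathbf J)$, the product has mean $(a\cdot V)^k$, and $a_{Y'}$ is independent of it with mean $a\cdot V$. This gives the claim. ∎

We use Jackson's theorem in the following form (Cheney 1966, Chapter 4). If $f\in C^r[-1,1]$ and $d>r$, then some polynomial of degree at most $d$ approximates $f$ uniformly within $\big(\frac{\pi}{2(d-r)}\big)^r\|f^{(r)}\|_\infty$.

**Lemma 3.** *Let $|\varphi|\le1$ be measurable. Let $\zeta$ be a sum of independent variables, of which $r+1$ are uniform on intervals of length at least $h$. Then $\psi(p)=E\varphi((1-\sigma)p+\zeta)$ is within $2^{-r}$, uniformly on $[0,1]$, of a polynomial of degree at most $d$.*

*Proof.* Averaging $\varphi$ over one uniform variable makes it continuous. Averaging a continuous $f$ over an interval of length $h'\ge h$ gives a function whose derivative is a translate of $(f(x+h')-f(x))/h'$. Thus the other $r$ uniform variables give a $C^r$ function whose $k$-th derivative is bounded by $(2/h)^k$ for $k\le r$. Further averaging, and the factor $1-\sigma$, preserve these bounds.

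After rescaling $[0,1]$ to $[-1,1]$, the $r$-th derivative is at most $h^{-r}$. Now apply Jackson's theorem with $d-r\ge\pi/h$. ∎

### A.3 Perturbation and calibration

**Proposition 1.** *Let $V$ be $(D,\eta)$-optimal and let $U$ be given by (3). If $\delta=\alpha/6$, then $\mathrm{ECE}_a(U)\le\alpha$ for all $a\in[0,1]^n$. If $\delta=1$, the same holds for all $a\in\{0,1\}^n$.*

*Proof.* Fix $a$ and $\varphi$ in (2), and write $p=a\cdot V$. Since $|a\cdot U-p|\le\sigma$,
$$E[\varphi(a\cdot U)(a_Y-a\cdot U)]\le\sigma+E[\varphi(a\cdot U)(a_Y-p)].\tag{5}$$
Let $G$ be the event that $|a_{I_i}-a_{J_i}|\ge\delta$ for some $i$. It depends only on $\mathbf J$.

*Contribution of $G$.* We have
$$a\cdot U=(1-\sigma)p+\frac\sigma m\sum_i\big(a_{J_i}+\xi_i(a_{I_i}-a_{J_i})\big).$$
For each fixed $\mathbf j$ in $G$, the second term satisfies the assumption of Lemma 3. The weights $\xi_i$ are independent of $(V,Y,\mathbf J)$. Hence, on $G$, the conditional mean of $\varphi(a\cdot U)$ given $(V,Y,\mathbf J)$ is within $2^{-r}$ of a polynomial $P_{\mathbf J}(p)$. This polynomial is bounded by 2 on $[0,1]$. Put $P_{\mathbf j}=0$ outside $G$. Lemma 2 gives
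$$E[1_G\,\varphi(a\cdot U)(a_Y-p)]\le2^{-r}+6^{d+1}\eta.\tag{6}$$

*Contribution of $G^c$.* Write $K'=K_{2m+1}$, and let $\gamma=P(|a_{I_1}-a_{J_1}|\ge\delta\mid V)$. Jensen's inequality, followed by (4), gives
$$\begin{aligned}
E[1_{G^c}|a_Y-p|]&\le E[1_{G^c}|a_Y-a_{K'}|]\\
&\le\eta+E[1_{G^c}|a_{Y'}-a_{K'}|]\\
&\le\eta+\delta+E[(1-\gamma)^m\gamma]\;\le\;\eta+\delta+1/m.
\end{aligned}\tag{7}$$
If $a\in\{0,1\}^n$ and $\delta=1$, the term $\delta$ can be omitted, since a difference smaller than 1 is then zero.

Each remaining error term in (5)–(7) is at most $\alpha/6$, and there are at most six of them. ∎

Since $U_y\ge(1-\sigma)V_y$, Lemma 1 gives $L(U)\le L(Z)+3\sigma\le L(Z)+\varepsilon$. This proves Theorem 2(b).

### A.4 Removing the randomness

Take $\delta=1$. We construct a deterministic map with error at most $5\alpha$. Running the construction with $\alpha/5$ and $\varepsilon/5$ then proves Theorem 2(a).

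**Rounding to a grid.** Put $q=\lceil4(n^2+m+1)(r+1)/\alpha\rceil$ and $Q=mq/\sigma$. Round each coordinate of $(1-\sigma)QV$ up to an integer. Subtract the surplus, which is less than $n$, from a coordinate where $V$ is largest. Since $\sigma Q\ge n^2$, the resulting integer vector $\Lambda$ satisfies
$$\Lambda_y\ge(1-2\sigma)QV_y,\qquad|\Lambda_S-(1-\sigma)QV_S|\le n.$$
Define
$$U'=\frac1Q\Big(\Lambda+\sum_i\big(\lfloor q\xi_i\rfloor e_{I_i}+(q-\lfloor q\xi_i\rfloor)e_{J_i}\big)\Big).$$
For every outcome of the random choices, $U'_y\ge(1-2\sigma)V_y$. So $L(U')\le L(Z)+5\sigma$, however those choices are made.

On $G$, choose the first pair $i$ separated by $S$, and condition on everything except $\xi_i$. Then $QU_S$ is a constant plus or minus $q\xi_i$. Almost surely $QU'_S=\lfloor QU_S+\tau\rfloor$, for a constant $\tau$ with $|\tau|\le n+m+1$.

The variable $q\xi_i$ has an independent uniform summand of width $q/(r+1)$. Shifting by $\tau$ therefore changes its law by at most $\alpha/4$ in total variation. Apply (6) to the test $x\mapsto\varphi(\lfloor Qx\rfloor/Q)$. This shows that (6) holds for $U'$ with an extra term $\alpha/2$. Bound (7) is unchanged, and (5) gains a term $n/Q\le\alpha/4$. Hence $\mathrm{ECE}_S(U')\le2\alpha$.

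A seed $\omega$ of polynomially many bits generates $\mathbf J$ and the integers $\lfloor q\xi_i\rfloor$ within total variation $\alpha/2$. With such a seed, the scores $U'(Z,\omega)$ have error at most $3\alpha$.

**Frequent inputs.** Put $k=n+Q+10$ and $\beta=\alpha^2/(4k)$. Before training any layers, draw $\mathrm{poly}(n,1/\varepsilon)$ samples, and let $H$ be the set of score vectors with empirical frequency at least $\beta/2$. By Hoeffding's inequality, the following hold with probability $0.999$.

- Every $z\notin H$ has probability at most $\beta$.
- For $z\in H$, the empirical label frequencies $\hat p_y(z)$ are within $\sigma/n$ of $P(y\mid z)$.
- The probability of $Z\notin H$ is estimated, on a further sample, within $\alpha/4$.

For $z\in H$, put $g(z)_y=(\hat p_y(z)+\sigma/n)/(1+\sigma)$. This is at least $P(y\mid z)/(1+\sigma)$. So at $z$ the conditional loss increases by at most $\sigma$, and every subset probability is correct within $\sigma$.

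If the estimated probability of $Z\notin H$ is at most $\alpha/2$, leave the other inputs unchanged. They contribute at most $\alpha$ to (2), and we are done. Otherwise that probability is at least $\alpha/4$, and we construct $U'$ for the distribution conditioned on $Z\notin H$, using rejection sampling.

**Hashing.** Choose the seeds $\omega_z$ by a $2k$-wise independent hash of the binary code of $z$. Put $g(z)=U'(z,\omega_z)$ for $z\notin H$. For a set $S$ and a sign function $\varphi$ on $\{0,1/Q,\dots,1\}$, let
$$F=\sum_{z\notin H}P(z)\,\varphi(g(z)_S)\,\big(P(Y\in S\mid z)-g(z)_S\big).$$
Its mean over the hash is at most $3\alpha$.

The term for $z$ is bounded in absolute value by $P(z)$, and $\sum_{z\notin H}P(z)^2\le\beta$. The central moment of order $2k$ is the same as for independent seeds. Integrating Hoeffding's tail bound $2e^{-x^2/(2\beta)}$ shows that this moment is at most $2(2k\beta)^k$. Hence $P(F>4\alpha)\le2^{1-k}$.

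There are $2^{n+Q+1}$ pairs $(S,\varphi)$, so all satisfy $F\le4\alpha$ except with probability $2^{-8}$. Sign functions suffice in (2), since the expression there is linear in $\varphi$. Adding the contribution of $H$ gives $\mathrm{ECE}_S(g(Z))\le5\alpha$ for every $S$. The loss increases by at most $5\sigma\le\varepsilon$, and the total failure probability is below $0.01$. ∎

## Appendix B: Proofs of the Lower Bounds

The parameters of Section 4 play no role here. We write $t=d+1$ for the clause length.

### B.1 From clauses to scores

Take $n=2N$ classes, named $(i,+)$ and $(i,-)$ for $i\in[N]$. Given a clause $(C,b)$, choose $\ell$ uniformly in $C$ and put $A=C\setminus\{\ell\}$. Let $B$ consist of $\ell$ and a uniform $(d-1)$-subset of $[N]\setminus C$. Then $(A,B)$ is a uniform pair of disjoint $d$-sets, and given this pair, $\ell$ is uniform in $B$. Define
$$Z=\frac1{2d}\sum_{i\in A}e_{(i,+)}+\frac1{4d}\sum_{i\in B}\big(e_{(i,+)}+e_{(i,-)}\big).$$
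With probability $1/2$, let $Y=(i,+)$ for a uniform $i\in A$. Otherwise let $Y=(\ell,b)$.

In the null case, $Z$ is multi-class calibrated.

In the planted case, let $S=\{(i,s_i):i\in[N]\}$. Let $K$ count the $i\in A$ with $s_i=1$, and put $\chi=\prod_{i\in A}s_i=(-1)^{d-K}$. Then $P(b=s_\ell\mid Z)=\frac12+\frac25\chi$, so
$$Z_S=\frac14+\frac K{2d},\qquad P(Y\in S\mid Z)=Z_S+\frac\chi5.\tag{8}$$

### B.2 Auditing

Let $\varphi$ take the value $(-1)^{d-k}/(4d)$ at $\frac14+\frac k{2d}$ for each integer $k$, and interpolate linearly. It is 1-Lipschitz. In the definition of psCE, use $\varphi(Z_S)$ for the coordinates in $S$ and zero for the others. By (8), $\mathrm{psCE}(Z)\ge1/(20d)$.

Take $d=\lfloor1/(40\alpha)\rfloor$. An auditor running in time $T$ then distinguishes the two cases in time $TN^{O(1)}$, where the exponent is an absolute constant. This proves Theorem 3(a). ∎

### B.3 Calibrating

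Suppose that a $(1/20,\varepsilon)$-calibrator runs in time $T$. Put $d=\lfloor1/(50000\varepsilon)\rfloor$, and assume that $\varepsilon$ is small enough that $d\ge25$.

A *trial* runs the calibrator on fresh samples from B.1, draws a fresh $Z$, and computes $U=g(Z)$. Put
$$W=U-Z,\qquad x_i=W_{(i,+)}-W_{(i,-)},\qquad\mathcal G=\{\|x\|_2\le1/(10d)\}.$$
Probabilities below are over the whole trial. We show that in the null case $g$ must stay near the identity. In the planted case, it must either move further or reveal the secret.

**The null case.** Let $\rho^2=\sum_y(\sqrt{U_y}-\sqrt{Z_y})^2$, so that $\rho^2\le\mathrm{KL}(Z\|U)$. Since $Z_y\le1/(2d)$,
$$\|x\|_2\le\sqrt2\,\|W\|_2\le\sqrt2\,\rho\,\max_y\big(\sqrt{U_y}+\sqrt{Z_y}\big)\le\sqrt2\,\rho\,\big(\sqrt{2/d}+\rho\big).$$
Thus $\mathrm{KL}(Z\|U)\le1/(500d)$ implies $\mathcal G$. By (1) and Markov's inequality, allowing for failure of the calibrator,
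$$P(\mathcal G^c)\le0.01+500d\varepsilon\le0.02.\tag{9}$$

**The planted case.** Let $\mathcal F=\{|W_S|\ge1/(4d)\}$. Define $\varphi(p)=(-1)^{d-k}$, where $\frac14+\frac k{2d}$ is the grid point nearest to $p$. By (8),
$$E[\varphi(U_S)(1[Y\in S]-U_S)\mid Z,U]=\varphi(U_S)(\chi/5-W_S).$$
This is always at least $-1$. Outside $\mathcal F$ we have $\varphi(U_S)=\chi$, so it is at least $1/5-1/(4d)\ge0.19$.

A successful map therefore satisfies $0.05\ge0.19-1.19\,P(\mathcal F\mid g)$. Allowing for failure, $P(\mathcal F)\ge0.11$.

The coordinates of $W$ sum to zero, so $x\cdot s=2W_S$. If $P(\mathcal G^c)\le0.05$, then $P(\mathcal F\cap\mathcal G)\ge0.06$, and
$$E\Big[1_{\mathcal G}\sum_{i\ne j}x_ix_js_is_j\Big]=E\big[1_{\mathcal G}((x\cdot s)^2-\|x\|_2^2)\big]\ge\frac{0.06}{4d^2}-\frac1{100d^2}=\frac1{200d^2}.\tag{10}$$

**Recovering the secret.** Before each trial, draw a uniform permutation $\pi$ of $[N]$ and independent uniform signs $\tau_i$. Replace every clause $(C,b)$ by $(\pi(C),\,b\prod_{i\in C}\tau_i)$. This preserves the null case. In the planted case the new secret is given by $s'_{\pi(i)}=\tau_is_i$. For each fixed $s$, it is uniform and independent of $\pi$. Hence $(s',x)$ is independent of $\pi$, and its law does not depend on $s$. The derivation of (10) applies to these trials, with $s'$ in place of $s$.

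Put $\tilde x_i=\tau_ix_{\pi(i)}$, so that $\tilde x_is_i=x_{\pi(i)}s'_{\pi(i)}$. If $P(\mathcal G^c)\le0.05$, then averaging over $\pi$ and using (10) gives
$$E[1_{\mathcal G}\,\tilde x_i\tilde x_j]=\kappa\,s_is_j\quad(i\ne j),\qquad\kappa\ge\frac1{200d^2N^2}.\tag{11}$$

The distinguisher performs $N^5$ independent trials. It answers "planted" if $\mathcal G$ fails in more than $3.5\%$ of them. Otherwise it sets $\hat s_1=1$, and for $j>1$ lets $\hat s_j$ be the sign of the empirical mean of $1_{\mathcal G}\tilde x_1\tilde x_j$. It then answers "planted" exactly when $\hat s$ or $-\hat s$ satisfies more than $70\%$ of $N$ fresh clauses.

By Hoeffding's inequality, each of the following holds with probability tending to one.

- In the null case, the first test does not fire, by (9). Neither does the second, since the fresh signs are uniform.
- In the planted case with $P(\mathcal G^c)>0.05$, the first test fires.
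- In the remaining planted case, the variables in (11) are bounded by $1/(100d^2)$, so all the signs are estimated correctly and $\hat s=s_1s$. If the first test has not fired, the second does.

The total time is $TN^{O(1)}$, with an absolute constant in the exponent. The Hypothesis now gives Theorem 3(b). ∎

### B.4 Statistical queries

A statistical query asks for the mean of a function $f(C,b)\in[-1,1]$ within a stated tolerance. Write $f=f_0(C)+bf_1(C)$, where $|f_1|\le1$. The planted and null means differ by $\frac45E_C[f_1(C)\prod_{i\in C}s_i]$. By orthogonality of parities, the mean square of this difference over $s$ is at most $\binom Nt^{-1}$.

Consider an algorithm making at most $N^{t/4}$ queries, each of tolerance at least $N^{-t/4}$. By Chebyshev's inequality and a union bound, the null means are valid answers to all its queries for a $1-o(1)$ fraction of secrets. So it cannot distinguish the two cases.

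A query about $(Z,Y)$ is a query about one clause, and the final agreement test in B.3 consists of two such queries. Both parts of Theorem 3 therefore hold without the Hypothesis for statistical query algorithms, with cost measured by the larger of the number of queries and the inverse tolerance.
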